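\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\nq}[1]{\|#1\|_{\Omega_T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Parabolic optimal control with measure data]{A short error analysis for parabolic optimal control with measure data in time on a nonconvex polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider box-constrained optimal control of the heat equation on a nonconvex polygon, with a source that is a measure in time and square integrable in space. The discretization uses the implicit Euler method, linear finite elements and piecewise constant controls. We give a short proof of Shakya's a priori $L^2(L^2)$ estimates for the control, state and co-state. The exact solution is compared with a function built from the discrete solution and the primitive of the measure. The measure cancels in the difference, and one energy identity reduces the analysis to the Poisson equation. The proof needs no parabolic duality argument, maximal regularity or inverse inequality, and it allows shape-regular meshes that change at every step. The same identity gives Shakya's a posteriori estimate with the indicator for the measure corrected. Two examples show that a correction is necessary.
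\end{abstract}

\maketitle

\emph{Mathematics subject classification}: 49M25, 65M15, 65M60.

\emph{Key words.} Parabolic optimal control, measure data, re-entrant corner, elliptic reconstruction, a priori and a posteriori estimates.

\section{Introduction}

This paper gives a short derivation of the finite element error estimates of Shakya \cite{Sh} for the problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}}\ \frac12\int_0^T\|y-y_d\|_{L^2(\Omega)}^2\,dt+\frac\Lambda2\int_0^T\|u\|_{L^2(\Omega)}^2\,dt,
\end{equation}
in which the state $y$ solves
\begin{equation}\label{state}
\partial_ty-\Delta y=\sigma\tau+u\ \text{ in }\Omega_T:=\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0,
\end{equation}
and the admissible controls are
\[
U_{ad}:=\{v\in L^2(\Omega_T):\ u_a\le v\le u_b\ \text{a.e.}\}.
\]
Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with largest interior angle $\omega\in(\pi,2\pi)$, and $\Lambda>0$ and $u_a<u_b$ are real numbers. The data are $y_0\in L^2(\Omega)$, $y_d\in L^2(\Omega_T)$, $\sigma\in C([0,T];L^2(\Omega))$ and a finite signed Borel measure $\tau$ on $[0,T]$. We fix $s\in(\frac12,\frac\pi\omega)$ throughout.

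Finite element approximation of the heat equation with measure data was analyzed by Gong \cite{Go}, and the associated control problems by Shakya and Sinha \cite{SS1,SS2}. For parabolic problems on nonconvex polygons see \cite{CLTW}. Shakya \cite{Sh} treats the two difficulties together. For quasi-uniform meshes and time partitions of sizes $h$ and $k$, and for $y_d\in H^1(0,T;L^2(\Omega))$, Theorems 4.2--4.4 of \cite{Sh} bound the $L^2(\Omega_T)$ errors of the control, state and co-state by
\begin{equation}\label{rate}
C\big(h^{2s}k^{-1/2}+k^{1/2}+h^s\big).
\end{equation}
Theorem 5.6 of \cite{Sh} is a residual a posteriori estimate for the same errors.

The proofs of such bounds that we know, in \cite{Go,Sh} and for related problems in \cite{SG,GL}, move the measure onto the solution of an auxiliary backward heat equation. They then need maximal regularity for that equation, and approximation estimates for its solution that are uniform in time. In \cite{Sh} this argument is carried out separately for the state, for the co-state and for the a posteriori bound.

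We subtract the measure instead. Each Euler step is the finite element approximation of a Poisson problem with some right-hand side $r$. If $\mu$ is the source and $w$ solves $\partial_tw=\mu-r$, then $e=y-w$ satisfies $\partial_te=r+\Delta y$, an equation that contains no measure. Testing with $(-\Delta)^{-1}e$ bounds the error by three quantities: the initial error, the finite element error of the Poisson problem, and the explicit distance from $w$ to the discrete solution. This one identity (Lemma \ref{lem:id}) serves for the state and the co-state, and for both kinds of estimate.

Theorem \ref{thm:apriori} contains the a priori result \eqref{rate}. It requires neither quasi-uniform meshes nor time regularity of $y_d$. Theorem \ref{thm:apost} is the a posteriori result. It does not need the extra hypothesis of \cite[Lemma 5.3]{Sh}, but its indicator for $\sigma\tau$ differs from the one in \cite[Theorem 5.6]{Sh}, because with that indicator the estimate is false. When $\tau$ is a Dirac mass, our indicator is exactly the one given in \cite[Remark 5.8]{Sh}.

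The tools are known. Viewing a time step as an elliptic problem is the elliptic reconstruction of Makridakis and Nochetto \cite{MN}, developed for fully discrete schemes in \cite{LM}. Energy estimates with the inverse Laplacian are classical \cite[Chapter 2]{Th}. Our identity is an $H^{-1}$ version of the energy argument for the Euler method in \cite{NSV}, which Smears \cite[(1.6)]{Sm} presents as a parabolic Prager--Synge identity; see also \cite{AKK}. The reduction of the control problem to two linear problems follows the standard argument of \cite{Hi,KRS}. What we add is the choice of $w$, which carries the whole measure, and the observation that it yields the a priori estimates as well as the a posteriori ones.

Section 2 fixes notation and recalls the optimality system. Section 3 describes the discretization and proves three short lemmas. The a priori and a posteriori estimates follow in Sections 4 and 5, and Section 6 contains the two examples.

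\section{Notation and well-posedness}

Let $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. A subscript $\Omega_T$ refers to $L^2(\Omega_T)$. Put $V=H^1_0(\Omega)$ and $a(v,v')=(\nabla v,\nabla v')$. The letter $C$ denotes constants that depend only on $\Omega$, $s$, $T$ and the shape regularity of the meshes.

Define $G:H\to V$ by $a(Gf,v)=(f,v)$ for all $v\in V$, and set
\[
\|f\|_{-1}:=\|\nabla Gf\|=\sup_{0\ne v\in V}\frac{(f,v)}{\|\nabla v\|}.
\]
The corners enter only through the elliptic regularity estimate \cite{Gr}
\begin{equation}\label{reg}
\|Gf\|_{H^{1+s}(\Omega)}\le C\|f\|\qquad\forall f\in H.
\end{equation}

We treat the state and the co-state together, as cases of the problem
\begin{equation}\label{heat}
\partial_tz-\Delta z=\mu,\qquad z|_{\partial\Omega}=0,\qquad z(0)=z_0\in H.
\end{equation}
Here $\mu$ is an $H$-valued Borel measure on $[0,T]$ with finite variation $|\mu|$. We write
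\[
B:=\|z_0\|+|\mu|([0,T]).
\]
By superposition, the unique weak solution in $L^2(0,T;V)\cap L^\infty(0,T;H)$ (cf.\ \cite{Go}) is
\[
z(t)=e^{t\Delta}z_0+\int_{[0,t]}e^{(t-t')\Delta}\,d\mu(t').
\]
The heat semigroup satisfies $\|e^{t\Delta}f\|\le\|f\|$, $\int_0^\infty\|\nabla e^{t\Delta}f\|^2dt=\frac12\|f\|^2$ and $Ge^{t\Delta}f+\int_0^te^{t'\Delta}f\,dt'=Gf$. Minkowski's inequality and Fubini's theorem therefore give, for every $t\in[0,T]$,
\begin{equation}\label{int}
\|z(t)\|\le B,\qquad \nq{\nabla z}\le B,\qquad Gz(t)+\int_0^tz\,dt'=G\big(z_0+\mu([0,t])\big).
\end{equation}

Let $Sg$ be the solution for $z_0=0$ and $\mu=g\,dt$. Then $S$ has norm at most $T$ on $L^2(\Omega_T)$, and its adjoint $S^*$ is the same operator with time reversed. The state belonging to a control $v$ is $y[v]=y[0]+Sv$. The cost in \eqref{cost} is a strictly convex quadratic functional of the control. It has a unique minimizer $u\in U_{ad}$, characterized by \cite{Li}
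\begin{equation}\label{opt}
y=y[u],\qquad \phi=S^*(y-y_d),\qquad(\Lambda u+\phi,v-u)_{\Omega_T}\ge0\quad\forall v\in U_{ad}.
\end{equation}

\section{Finite element discretization}

Let $0=t_0<\dots<t_N=T$, $k_n=t_n-t_{n-1}$, $k=\max k_n$ and $k_*=\min k_n$. Put $I_1=[0,t_1]$ and $I_n=(t_{n-1},t_n]$ for $n\ge2$. The mean of $v$ over $I_n$ is $P_k^nv$, and $P_kv$ is the step function with these values.

Let $\mathcal T^0,\dots,\mathcal T^N$ be conforming, uniformly shape-regular triangulations of $\Omega$ whose elements have diameter at most $h$. They need not be related to one another. The function $h_n$ equals $h_K=\operatorname{diam}K$ on each $K\in\mathcal T^n$. The interior edges $E$, of length $h_E$, form the set $\mathcal E^n$. The space $\W^n\subset V$ consists of the continuous piecewise linear functions on $\mathcal T^n$ that vanish on $\partial\Omega$.

The Scott--Zhang projection $\Pi^n:V\to\W^n$ has the following standard property. If $\alpha\in\{0,s\}$, $\psi\in V\cap H^{1+\alpha}(\Omega)$ and $\chi=\psi-\Pi^n\psi$, then
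\begin{equation}\label{interp}
\|h_n^{-1-\alpha}\chi\|^2+\|h_n^{-\alpha}\nabla\chi\|^2+\sum_{E\in\mathcal E^n}h_E^{-1-2\alpha}\|\chi\|_{L^2(E)}^2\le C\|\psi\|^2_{H^{1+\alpha}(\Omega)}.
\end{equation}
For $\alpha=0$ this is the local estimate of \cite{SZ} together with the trace inequality. For $\alpha=s$, apply that local estimate to $\psi-L\psi$, where $L$ is nodal interpolation, and use $\|\nabla(\psi-L\psi)\|_{L^2(K)}\le Ch_K^s|\psi|_{H^{1+s}(K)}$ \cite{DS}.

The scheme for \eqref{heat} starts from the $L^2$-projection $Z^0$ of $z_0$ onto the continuous piecewise linear functions on $\mathcal T^0$, with or without the boundary condition. It determines $Z^n\in\W^n$ by
\begin{equation}\label{scheme}
(Z^n-Z^{n-1},v)+k_na(Z^n,v)=(\mu(I_n),v)\qquad\forall v\in\W^n.
\end{equation}
We set $Z=Z^n$ on $I_n$ and $j_n=\|Z^n-Z^{n-1}\|$.

The discrete controls are the elements of $U_{ad}$ that are constant on each cell $K\times I_n$, $K\in\mathcal T^n$. The discrete problem minimizes \eqref{cost} over these controls, with the state computed by \eqref{scheme}. Replacing $y_d$ by $P_ky_d$, as in \cite{Sh}, only changes the cost by a constant. The minimizer $U_h$, with values $u_h^n$ on $I_n$, is characterized by the usual three conditions.
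\begin{itemize}
\item The state $Y_h$, with values $y_h^n$, solves \eqref{scheme} for $z_0=y_0$ and $\mu=\sigma\tau+U_h\,dt$.
\item The co-state is given by $\phi_h^N=0$ and $\phi_h^{n-1}\in\W^n$ with
\begin{equation}\label{dco}
(\phi_h^{n-1}-\phi_h^n,v)+k_na(\phi_h^{n-1},v)=k_n(y_h^n-P_k^ny_d,v)\qquad\forall v\in\W^n.
\end{equation}
\item With $\Psi_h:=\phi_h^{n-1}$ on $I_n$, every discrete control $v$ satisfies
\begin{equation}\label{dvi}
(\Lambda U_h+\Psi_h,v-U_h)_{\Omega_T}\ge0.
\end{equation}
\end{itemize}
After reversing time, \eqref{dco} is \eqref{scheme} with $z_0=0$ and $\mu=(Y_h-y_d)\,dt$. Hence every result on $(z,Z)$ applies to both pairs
\begin{equation}\label{pairs}
\big(y[U_h],\,Y_h\big)\qquad\text{and}\qquad\big(S^*(Y_h-y_d),\,\Psi_h\big).
\end{equation}
As in \cite{Sh}, we state the co-state estimates for the function $\Phi_h$ that is piecewise linear in time with $\Phi_h(t_n)=\phi_h^n$. It satisfies
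\begin{equation}\label{lin}
\nq{\Phi_h-\Psi_h}^2=\frac13\sum_{n=1}^Nk_n\|\phi_h^n-\phi_h^{n-1}\|^2.
\end{equation}

We begin with the stability of the scheme.

\begin{lemma}\label{lem:stab}
We have $\max_n\|Z^n\|\le B$ and $\sum_nj_n^2+2\nq{\nabla Z}^2\le2B^2$.
\end{lemma}

\begin{proof}
Take $v=Z^n$ in \eqref{scheme}. Dropping the gradient term gives $\|Z^n\|\le\|Z^{n-1}\|+|\mu|(I_n)$, and the first bound follows. Keeping it gives
\[
\|Z^n\|^2-\|Z^{n-1}\|^2+j_n^2+2k_n\|\nabla Z^n\|^2=2(\mu(I_n),Z^n)\le2B|\mu|(I_n).
\]
Now sum over $n$.
\end{proof}

The next lemma is the main step. Define
\[
r:=r^n:=\frac{\mu(I_n)-(Z^n-Z^{n-1})}{k_n}\ \text{ on }I_n,\qquad w(t):=Z^0+\mu([0,t])-\int_0^tr\,dt',
\]
and
\[
\osc_n(\mu):=\inf_{c\in H}|\mu-c\,dt|(I_n)\le|\mu|(I_n).
\]

\begin{lemma}\label{lem:id}
The function $e=z-w$ satisfies, for all $t\in[0,T]$,
\begin{equation}\label{id}
\|e(t)\|_{-1}^2+2\int_0^t\|e\|^2\,dt'=\|z_0-Z^0\|_{-1}^2+2\int_0^t(Gr-w,e)\,dt'.
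\end{equation}
Moreover,
\begin{equation}\label{time}
\|w(t)-Z^n\|\le j_n+\osc_n(\mu)\qquad\text{for }t\in I_n.
\end{equation}
\end{lemma}

\begin{proof}
Subtract $Gw(t)$ from the last equation in \eqref{int}. The measure cancels and leaves
\begin{equation}\label{Ge}
Ge(t)=G(z_0-Z^0)+\int_0^t(Gr-z)\,dt'.
\end{equation}
Thus $Ge\in H^1(0,T;V)$, and
\[
\frac12\frac d{dt}\|e\|_{-1}^2=a(Gr-z,Ge)=(Gr-z,e)=(Gr-w,e)-\|e\|^2.
\]
This proves \eqref{id}. For $t\in I_n$ and $\theta=(t-t_{n-1})/k_n$, the definition of $r$ gives
\[
w(t)-Z^n=(\theta-1)(Z^n-Z^{n-1})+\int_{I_n}(\mathbf 1_{[0,t]}-\theta)\,d\mu.
\]
The integrand has modulus at most one and Lebesgue mean zero on $I_n$, which proves \eqref{time}.
\end{proof}

Equation \eqref{scheme} says that $a(Z^n,v)=(r^n,v)$ for all $v\in\W^n$. So $Z^n$ is the Ritz projection of $Gr^n$, and Galerkin orthogonality gives the Aubin--Nitsche formula
\begin{equation}\label{AN}
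(Gr^n-Z^n,f)=a(Gr^n-Z^n,\chi),\qquad\chi=Gf-\Pi^nGf,\quad f\in H.
\end{equation}

The last lemma of this section reduces the control problem to the pairs \eqref{pairs}. Put
\[
d_y=\nq{y[U_h]-Y_h},\qquad d_\phi=\nq{S^*(Y_h-y_d)-\Psi_h},\qquad d_u=\Big(\sum_{n=1}^Nk_n\|h_n\nabla\phi_h^{n-1}\|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:red}
We have $\Lambda\nq{u-U_h}\le d_u+d_\phi+Td_y$, and
\[
\nq{y-Y_h}\le d_y+T\nq{u-U_h},\qquad\nq{\phi-\Psi_h}\le d_\phi+T\nq{y-Y_h}.
\]
\end{lemma}

\begin{proof}
Let $Q$ take the mean over each cell $K\times I_n$. Since $\Psi_h$ is affine on each cell, $\nq{\Psi_h-Q\Psi_h}\le d_u$. The choice $v=Qu$ in \eqref{dvi} gives $(\Lambda U_h+Q\Psi_h,u-U_h)_{\Omega_T}\ge0$. Add \eqref{opt} with $v=U_h$, and put $\hat\phi=S^*(y[U_h]-y_d)=\phi-S^*S(u-U_h)$. Then
\[
\Lambda\nq{u-U_h}^2\le(Q\Psi_h-\phi,u-U_h)_{\Omega_T}=(Q\Psi_h-\hat\phi,u-U_h)_{\Omega_T}-\nq{S(u-U_h)}^2.
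\]
As $\nq{Q\Psi_h-\hat\phi}\le d_u+d_\phi+Td_y$, the first bound follows. The other two follow from the triangle inequality and $\|S\|\le T$.
\end{proof}

\section{A priori error estimates}

Set
\[
\eps:=k^{1/2}+h^{2s}k_*^{-1/2}.
\]
The arithmetic--geometric mean inequality gives $h^s\le\eps/2$, and hence $h\le C\eps$. For quasi-uniform time partitions, $\eps$ is therefore of the same order as \eqref{rate}.

\begin{lemma}\label{lem:apriori}
The solutions of \eqref{heat} and \eqref{scheme} satisfy $\nq{z-Z}\le C\eps B$.
\end{lemma}

\begin{proof}
By \eqref{id} and Young's inequality, $\nq e^2\le\|z_0-Z^0\|_{-1}^2+\nq{Gr-w}^2$. Hence
\begin{equation}\label{three}
\nq{z-Z}\le\|z_0-Z^0\|_{-1}+\nq{Gr-Z}+2\nq{w-Z}.
\end{equation}
The first term is at most $Ch\|z_0\|$, by \eqref{interp} and $(z_0-Z^0,v)=(z_0-Z^0,v-\Pi^0v)$ for $v\in V$. Next, \eqref{reg}, \eqref{interp} and the best approximation property of the Ritz projection give $\|\nabla(Gr^n-Z^n)\|\le Ch^s\|r^n\|$ and $\|\nabla\chi\|\le Ch^s\|f\|$ in \eqref{AN}. So $\|Gr^n-Z^n\|\le Ch^{2s}\|r^n\|$.

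Let $J_n=j_n+|\mu|(I_n)$. Then $k_n\|r^n\|\le J_n$, and $\|w-Z^n\|\le J_n$ on $I_n$ by \eqref{time}. Consequently
\[
\nq{Gr-Z}^2+\nq{w-Z}^2\le C\sum_{n=1}^N\Big(\frac{h^{4s}}{k_n}+k_n\Big)J_n^2\le C\eps^2B^2,
\]
because $\sum_nJ_n^2\le6B^2$ by Lemma \ref{lem:stab}.
\end{proof}

We can now prove the a priori estimates. Write $D:=\|y_0\|+|\tau|([0,T])\max_t\|\sigma(t)\|$.

\begin{theorem}\label{thm:apriori}
Let $(y,u,\phi)$ solve \eqref{opt}, and let $(Y_h,U_h,\Phi_h)$ be the discrete solution of Section 3. Then
\begin{align}
\nq{u-U_h}&\le C\Lambda^{-1}\eps\big(D+\nq{y_d}+\nq{U_h}\big),\label{eu}\\
\nq{y-Y_h}&\le C\eps\big(D+\nq u\big)+C\nq{u-U_h},\label{ey}\\
\nq{\phi-\Phi_h}&\le C\eps\nq{Y_h-y_d}+C\nq{y-Y_h}.\label{ep}
\end{align}
Here $\nq{U_h}\le C\max\{|u_a|,|u_b|\}$ and $\nq{Y_h}\le C(D+\nq{U_h})$, so all three errors are $O(\eps)$. For quasi-uniform time partitions they are $O(h^{2s}k^{-1/2}+k^{1/2})$, which is $O(h^s)$ when $k\simeq h^{2s}$.
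\end{theorem}

\begin{proof}
The bounds on $U_h$ and $Y_h$ follow from the constraints and Lemma \ref{lem:stab}. Lemma \ref{lem:apriori}, applied to the first pair in \eqref{pairs}, gives $d_y\le C\eps(D+\nq{U_h})$. For the second pair we have $B\le T^{1/2}\nq{Y_h-y_d}$, so Lemmas \ref{lem:apriori} and \ref{lem:stab} and \eqref{lin} give
\[
d_\phi+d_u+\nq{\Phi_h-\Psi_h}\le C(\eps+h+k^{1/2})\nq{Y_h-y_d}\le C\eps\nq{Y_h-y_d}.
\]
Lemma \ref{lem:red} now yields \eqref{eu} and \eqref{ep}.

For \eqref{ey}, let $Z$ solve \eqref{scheme} with $z_0=y_0$ and $\mu=\sigma\tau+u\,dt$. Then $\nq{y-Z}\le C\eps(D+\nq u)$ by Lemma \ref{lem:apriori}, and $\nq{Z-Y_h}\le T\nq{u-U_h}$ by linearity and Lemma \ref{lem:stab}.
\end{proof}

\begin{remark}
Estimates \eqref{eu}--\eqref{ep} give Theorems 4.2--4.4 of \cite{Sh}. The best value of the coercivity constant $\gamma$ used there is $\Lambda$, since $S$ is compact. The bounds $u_a,u_b$ can be removed from the constants: comparing the discrete costs of $U_h$ and $Qu$ gives $\nq{U_h}\le\nq u+C\Lambda^{-1/2}(D+\nq u+\nq{y_d})$.

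To obtain \eqref{ep} in the form used in \cite{Sh}, replace $y_d$ by $P_ky_d$ in the second pair of \eqref{pairs}, which leaves \eqref{dco} unchanged. The first term of \eqref{ep} becomes $C\eps\nq{Y_h-P_ky_d}$. There is one further term, $T\nq{y_d-P_ky_d}$, which is at most $Ck\nq{\partial_ty_d}$ when $y_d\in H^1(0,T;H)$.
\end{remark}

\begin{remark}
If all the meshes coincide, then $\eps$ can be replaced by $h^s+k^{1/2}$ in Lemma \ref{lem:apriori}, and hence in Theorem \ref{thm:apriori}. The rate $h^s$ then needs only $k\le Ch^{2s}$.

To see this, apply the Ritz projection $R$ to \eqref{Ge}. Since $RG(z_0-Z^0)=0$ and $RGr=Z$, we get $RGe(t)=\int_0^t(Z-Rz)\,dt'$. Therefore
\[
0\le\tfrac12\|\nabla RGe(T)\|^2=(Z-Rz,e)_{\Omega_T}=\big((Z-w)+(z-Rz)-e,\,e\big)_{\Omega_T}.
\]
It follows that $\nq{z-Z}\le\nq{z-Rz}+2\nq{w-Z}$. The first term is at most $Ch^s\nq{\nabla z}\le Ch^sB$ by the Aubin--Nitsche argument, and the second is at most $Ck^{1/2}B$ as before.
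\end{remark}

\section{A posteriori error estimates}

We use \eqref{id} again, but now estimate \eqref{AN} by residuals. For $v\in\W^n$ and $\rho\in H$ let
\[
\eta_n(v,\rho)^2:=\|h_n^{1+s}\rho\|^2+\sum_{E\in\mathcal E^n}h_E^{1+2s}\|[\partial_\nu v]\|_{L^2(E)}^2,
\]
where $[\partial_\nu v]$ is the sum of the two outward normal derivatives on $E$.

\begin{lemma}\label{lem:apost}
For any $m^1,\dots,m^N\in H$ we have $\nq{z-Z}\le CM$, where
\[
M^2=\|z_0-Z^0\|_{-1}^2+\sum_{n=1}^Nk_n\Big\{\eta_n\Big(Z^n,r^n-\frac{m^n}{k_n}\Big)^2+j_n^2+\osc_n(\mu)^2\Big\}+\Big(\sum_{n=1}^N\|h_nm^n\|\Big)^2.
\]
\end{lemma}

\begin{proof}
Put $\rho^n=r^n-m^n/k_n$. Elementwise integration by parts in \eqref{AN} gives
\[
(Gr^n-Z^n,f)=(\rho^n,\chi)-\sum_{E\in\mathcal E^n}\int_E[\partial_\nu Z^n]\chi+k_n^{-1}(m^n,\chi).
\]
Use \eqref{interp} with $\alpha=s$ and \eqref{reg} for the first two terms, and \eqref{interp} with $\alpha=0$ for the third. This gives
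\[
|(Gr^n-Z^n,f)|\le C\eta_n(Z^n,\rho^n)\|f\|+Ck_n^{-1}\|h_nm^n\|\,\|f\|_{-1}.
\]
Let $X^2=\max_t\|e(t)\|_{-1}^2+\nq e^2$. Take $f=e(t)$ and integrate in time. Since $\nq{w-Z}\le CM$ by \eqref{time}, we find $\int_0^T|(Gr-w,e)|\,dt\le CMX$. Now \eqref{id} gives $X^2\le CM^2+CMX$, so $X\le CM$. Finally, $\nq{z-Z}\le X+\nq{w-Z}$.
\end{proof}

We number the indicators as in \cite[Theorem 5.6]{Sh}, with the sums over $n$ included in the definitions. Those for the control and the state are
\begin{gather*}
\xi_1=\sum_nk_n\|h_n\nabla\phi_h^{n-1}\|^2,\qquad
\xi_2=\sum_nk_n\,\eta_n\Big(y_h^n,\,u_h^n-\frac{y_h^n-y_h^{n-1}}{k_n}\Big)^2,\\
\xi_3=\sum_nk_n\|y_h^n-y_h^{n-1}\|^2,\qquad \xi_4=\|y_0-y_h^0\|^2,\\
\xi_5=\Big(\sum_n\Big\|h_n\int_{I_n}\sigma\,d\tau\Big\|\Big)^2+\sum_nk_n\osc_n(\sigma\tau)^2.
\end{gather*}
Those for the co-state are
\begin{gather*}
\xi_6=\sum_nk_n\,\eta_n\Big(\phi_h^{n-1},\,y_h^n-P_k^ny_d+\frac{\phi_h^n-\phi_h^{n-1}}{k_n}\Big)^2,\\
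\xi_8=\nq{y_d-P_ky_d}^2,\qquad\xi_9=\sum_nk_n\|\phi_h^n-\phi_h^{n-1}\|^2.
\end{gather*}

\begin{theorem}\label{thm:apost}
For the solutions in Theorem \ref{thm:apriori},
\[
\nq{u-U_h}^2+\nq{y-Y_h}^2+\nq{\phi-\Phi_h}^2\le C(1+\Lambda^{-2})\big(\xi_1+\dots+\xi_6+\xi_8+\xi_9\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:apost} to the first pair in \eqref{pairs} with $m^n=\int_{I_n}\sigma\,d\tau$. As $U_h$ is constant in time on $I_n$, we have $\osc_n(\mu)=\osc_n(\sigma\tau)$. Hence $d_y^2\le C(\xi_2+\xi_3+\xi_4+\xi_5)$.

Apply it to the second pair with $m^n=0$. The oscillation on $I_n$ is at most $\int_{I_n}\|y_d-P_k^ny_d\|\,dt$, so $d_\phi^2\le C(\xi_6+k^2\xi_8+\xi_9)$. Since $d_u^2=\xi_1$ and $k\le T$, Lemma \ref{lem:red} and \eqref{lin} complete the proof.
\end{proof}

\begin{remark}
Every indicator except $\xi_5$ is bounded by a constant times its counterpart in \cite{Sh}, with the edge norms in $\xi_6$ read as squared. Note here that on each triangle the Laplacian of a discrete function vanishes and $\nabla(\Lambda U_h+\Psi_h)=\nabla\Psi_h$. In place of $\xi_5$, \cite[Theorem 5.6]{Sh} has
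\[
\tilde\xi_5=\sum_n|\tau|(I_n)^2\sum_{K\in\mathcal T^n}\Big(h_K^2\|\sigma\|^2_{L^\infty(I_n;L^2(K))}+k_n\|\sigma-P_k^n\sigma\|^2_{L^\infty(I_n;L^2(K))}\Big),
\]
whereas
\[
\xi_5\le\Big(\sum_n|\tau|(I_n)\sup_{I_n}\|h_n\sigma\|\Big)^2+\sum_nk_n|\tau|(I_n)^2\sup_{I_n}\|\sigma\|^2.
\]
Two changes therefore repair the statement. The spatial contributions are summed over $n$ before squaring, as they are at the end of the proof of \cite[Lemma 5.4]{Sh}, and $\sigma-P_k^n\sigma$ is replaced by $\sigma$. For $\tau=\delta_{t_*}$ with $t_*\in I_n$ we get $\xi_5=\|h_n\sigma(t_*)\|^2+k_n\|\sigma(t_*)\|^2$, which is the indicator of \cite[Remark 5.8]{Sh}.
\end{remark}

\section{Two examples}

We show that Theorem \ref{thm:apost} fails if $\xi_5$ is replaced by $\tilde\xi_5$, for any constant independent of the discretization. As in \cite[Theorem 5.6]{Sh}, no relation between $h$ and $k$ is imposed.

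Take $y_0=0$, $y_d=0$ and $u_a<0<u_b$, and let $\sigma\ne0$ be independent of time. In both examples $\int_{I_n}\sigma\,d\tau$ is orthogonal to $\W^n$ for every $n$. Then $U_h=Y_h=\Phi_h=0$, all indicators other than the fifth vanish, and the extra hypothesis of \cite[Lemma 5.3]{Sh} holds trivially. On the other hand, $y-Su=y[0]\ne0$. The total error is therefore a positive number that does not depend on the discretization.

\begin{example}
Fix the time partition and let $\tau=\delta_{t'}-\delta_{t''}$ with $0<t'<t''<t_1$. Then $\tilde\xi_5=4\|h_1\sigma\|^2\to0$ as $h\to0$. The first summand of $\xi_5$ vanishes here, so the second cannot be omitted.
\end{example}

\begin{example}
Fix one mesh for all time steps, choose $\sigma$ orthogonal to its finite element space, and let $\tau$ be Lebesgue measure. Then $\tilde\xi_5=\|h_1\sigma\|^2\sum_nk_n^2\to0$ as $k\to0$. The second summand of $\xi_5$ vanishes here, so the first cannot be replaced by the corresponding sum of squares.
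\end{example}

\end{document}
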